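# THE HORIZON OF REWARD GUIDANCE UNDER SOFTMAX POLICY GRADIENT

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward that adapts at bounded speed may certify policy progress for only a limited time, called the support horizon. This horizon is known for a scalar model with linear drift. Under ordinary policy gradient it has only been bounded near one initialization. We analyze it globally for softmax policy gradient, with any number of outputs and any compact convex set of compatible rewards. At every finite speed $\rho$, the horizon falls strictly short of an explicit limit $T_\infty$. For almost every instance, two integers determine the shortfall up to constant factors: the number $k$ of best outputs under a least favorable reward, and the smallest support size $m$ of a robustly optimal policy. The shortfall is $\Theta(\rho^{-1/3})$ if $k=m$. Otherwise it is $\Theta(\rho^{-1/2}(\rho/\log\rho)^{\kappa/6})$, where $\kappa=(m+1)(m+2)/((k+1)(k+2))$. The lower bound on the shortfall holds for every instance. We also obtain the sharp order for natural policy gradient, and matching label bounds for selecting and certifying a reward trajectory.

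## 1 Introduction

Preference data usually leave many rewards plausible, and a policy update is certified when it improves all of them at a required rate. The guidance reward that produces such an update changes with the policy. If it can change only at bounded speed, certification may end while useful updates still exist.

Anonymous (2026) introduced the support horizon to measure this effect. Their main theorem gives the horizon, the minimum adaptation speed, and a separation between pointwise and trajectory feasibility. It concerns one reward coefficient following a target that moves at constant speed, and its realization by a policy uses a designed preconditioner. For ordinary policy gradient, their Theorem 2 exhibits one initialization of a two-parameter policy that loses its certificate within about $0.01$ time units.

We answer the same three questions for ordinary softmax policy gradient. The difficulty is that the certified set now responds to the reward trajectory. A reward can rearrange the policy early in order to make later guidance cheaper, and a converse must cover every such strategy. These rearrangements turn out to change the exponent of the horizon.

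The paper makes three contributions.

- We prove that the separation occurs on every instance and at every finite speed. For almost every instance, we determine the time lost to finite adaptation and the minimum required speed up to constant factors, including a logarithmic correction (Theorem 1).
- We show that natural policy gradient loses $\Theta(\rho^{-1/2})$ on every instance, which is polynomially less than ordinary policy gradient (Theorem 2).
- We deduce matching label bounds in a setting where feedback must select the control as well as certify it (Corollary 3).

## 2 Related Work

The certificate, the speed budget, and the support horizon are taken from Anonymous (2026). Their static counterpart is worst-case improvement over a baseline (Syed & Schapire, 2007; Petrik et al., 2016), which is related to robust decisions under partial reward identification (Lazzati & Metelli, 2026). That classical game supplies our limit $T_\infty$. Our question is how much of its value a reward of bounded speed can certify.

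Work on softmax policy gradient explains how a fixed reward affects optimization. Mei et al. (2020) prove an $O(1/t)$ rate, Razin et al. (2025) connect slow progress to low reward variance, and Shang et al. (2026) show that reward errors can help. Conservation of the sum of logits is a standard tool in this area, and Lattimore (2026) tracks the summed logits of tied optimal arms. We use the same conservation law, but optimize over all Lipschitz reward trajectories subject to a progress constraint at every time.

Certificates under limited control also appear in barrier methods (Ames et al., 2017), and Saligrama (2026) studies informational obstacles to safe adaptation. The obstacle in our main theorem is dynamic and remains when the reward is known. Selecting a control from labels is a form of pure exploration with many correct answers (Degenne & Koolen, 2019; Poiani et al., 2025). Our label bound uses standard statistical arguments, with Theorem 1 supplying the common control.

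## 3 Problem Setting for Softmax Guidance

We specialize the framework of Anonymous (2026) to one logit and one guidance coefficient per output.

### 3.1 Policy dynamics and certified progress

Let $p=\operatorname{softmax}(\theta)\in\Delta_n^\circ$ and $F(p)=\operatorname{diag}(p)-pp^\top$. A guidance reward $\phi(t)\in\mathbb R^n$ drives ordinary policy gradient,
$$\dot\theta=F(p)\phi,\qquad \dot p=F(p)^2\phi. \tag{1}$$
The sum of the logits is constant, and we set it to zero. For a nonempty compact convex set $\mathcal U\subset\mathbb R^n$ of compatible rewards, write $L(b)=\min_{r\in\mathcal U}r^\top b$.

An *instance* consists of $\mathcal U$, a required rate $\gamma>0$, an initial policy $p_0\in\Delta_n^\circ$, and an initial reward $\phi_0$ with $L(F(p_0)^2\phi_0)\ge\gamma$. A reward trajectory is *admissible* if it starts at $\phi_0$ and is $\rho$-Lipschitz in the Euclidean norm. As in the scalar theorem, no amplitude constraint binds. The support horizon is
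$$T(\rho)=\sup\{T:\text{ some admissible trajectory has }L(\dot p)\ge\gamma\text{ on }[0,T]\}. \tag{2}$$
Positive constants $c,C$, and those implied by $O$, $\Theta$ and $\asymp$, depend only on the instance.

### 3.2 The static improvement game

By the minimax theorem,
$$G:=\max_{v\in\Delta_n}L(v-p_0)=\min_{r\in\mathcal U}\Big(\max_i r_i-r^\top p_0\Big). \tag{3}$$
The initial certificate gives $G>0$. Put $T_\infty=G/\gamma$.

We call the maximizers in (3) *optimal policies* and the minimizers *least favorable rewards*. Fix a least favorable reward $r^\circ$ with the fewest maximal coordinates, and define
$$S=\arg\max_i r_i^\circ,\qquad k=|S|,\qquad m=\min\{|\operatorname{supp}v|:v\text{ optimal}\}. \tag{4}$$
Every optimal policy is supported in $S$, and $r^\circ$ is not constant. Hence $1\le m\le k<n$.

### 3.3 Regular instances

An instance is *regular* if some optimal policy has a support $B$ of size $m$ with the following property. For each $i\in S\setminus B$ there is a vector $\beta_i$ such that
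$$\operatorname{supp}(\beta_i-e_i)\subseteq B,\qquad \mathbf 1^\top\beta_i=0,\qquad r^\top\beta_i=0\quad\text{for all }r\in\mathcal U. \tag{5}$$
Thus mass can move between $i$ and $B$ without affecting any compatible reward. Regularity depends only on $(\mathcal U,p_0)$. It holds whenever $k=m$ or $\mathcal U$ is a single point. It is also generic within every linear reward class.

**Proposition 1** (Regularity is generic)**.** *Let $\mathcal W\subseteq\mathbf 1^\perp$ be a nonzero subspace and let $\mathcal U_0\subset\mathcal W$ be nonempty, compact and convex. For Lebesgue almost every $(w,p_0)\in\mathcal W\times\Delta_n^\circ$, every instance with $\mathcal U=\mathcal U_0+w$ and initial policy $p_0$ is regular.*

The proof is in Appendix B.1.

## 4 A Sharp Support Horizon

We first show that dimension alone adds little to the scalar model. We then state the main theorem and explain its exponent.

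### 4.1 Linear drift in any dimension

Suppose the gain is $g+\delta^\top(\phi-t\nu)$, where $g>\gamma$, $\phi(0)=0$, and $\delta$ ranges over a compact convex set $\mathcal D$. The horizon of this model is
$$\frac{g-\gamma}{\max_{\delta\in\mathcal D}(\delta^\top\nu-\rho\|\delta\|)_+}. \tag{6}$$
Indeed, the gain under $\delta$ is at most $g-t(\delta^\top\nu-\rho\|\delta\|)$. By the minimax theorem, one constant velocity of norm at most $\rho$ guarantees the smallest of these bounds for all $\delta$. Taking $\mathcal D=[-\eta_0,\eta_0]$ recovers the horizon in Theorem 1 of Anonymous (2026). This argument needs a drift that is independent of the control, so it does not apply to (1).

### 4.2 The horizon under ordinary policy gradient

Define
$$\kappa=\frac{(m+1)(m+2)}{(k+1)(k+2)},\qquad
\varepsilon_{k,m}(\rho)=\begin{cases}\rho^{-1/3},&k=m,\\ \rho^{-1/2}(\rho/\log\rho)^{\kappa/6},&k>m.\end{cases} \tag{7}$$

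**Theorem 1** (Sharp support horizon and separation on every instance)**.**

*(a) On every instance, each interior policy admits a guidance reward with certified progress above $\gamma$, yet $T(\rho)<T_\infty$ for every finite $\rho$.*

*(b) On every instance and for all $\rho\ge2$,*
$$c\,\varepsilon_{k,m}(\rho)\le T_\infty-T(\rho)\le C\rho^{-1/3}. \tag{8}$$

*(c) On every regular instance and for all $\rho\ge2$,*
$$\boxed{T(\rho)=\frac G\gamma-\Theta\big(\varepsilon_{k,m}(\rho)\big).} \tag{9}$$

Inverting (9) gives the minimum speed for a declared horizon. As $\epsilon\downarrow0$,
$$\rho_{\min}(T_\infty-\epsilon)\asymp\begin{cases}\epsilon^{-3},&k=m,\\ \big(\epsilon^{6}\log^{\kappa}(1/\epsilon)\big)^{-1/(3-\kappa)},&k>m.\end{cases} \tag{10}$$
Appendix A proves the theorem.

### 4.3 Where the exponent comes from

The following informal account is a guide to the proof. Let $\tau=T_\infty-t$ be the remaining time. During that time, reward adaptation can change logit $i$ by about $\rho\tau^2p_i$. An output therefore stops responding when its probability falls below $1/(\rho\tau^2)$. The outputs outside $S$ have total mass of order $\tau$, so they stop responding at $\tau\asymp\rho^{-1/3}$. If $k=m$, certification ends at this scale.

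If $k>m$, the reward can still lower the logit of a spare output in $S$. Because the logits sum to zero, the other responsive logits rise, which drains mass from outside $S$. With $l$ responsive outputs, using up one spare output sustains progress until $\log(\rho\tau^2)$ has shrunk by the factor $l/(l+2)$. Using them one at a time gives
$$\prod_{l=m+1}^{k}\frac{l}{l+2}=\kappa. \tag{11}$$
The logarithm in (7) comes from suppressing one spare output early and restoring it just before this sequence begins. The converse shows that no other strategy improves the order.

### 4.4 Ambiguity changes the exponent

Take three outputs, a uniform $p_0$, and $\mathcal U=\{(1+\delta,1-\delta,0):|\delta|\le\eta_0\}$. Then
$$L(p-p_0)=p_1+p_2-\tfrac23-\eta_0|p_1-p_2|,$$
so $G=1/3$ for every $\eta_0$. If $\eta_0=0$, then $(k,m)=(2,1)$ and the speed in (10) has order $\epsilon^{-12/5}\log^{-1/5}(1/\epsilon)$. If $\eta_0>0$, then $(k,m)=(2,2)$ and it has order $\epsilon^{-3}$. An ambiguity that costs nothing in the static game can thus make adaptation polynomially more expensive.

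## 5 The Horizon under Natural Policy Gradient

The dependence on $(k,m)$ is a property of the Euclidean update. Natural policy gradient (Kakade, 2001) has $\dot\theta=\phi$ up to a common shift of the logits, so $\dot p=F(p)\phi$. Assume $L(F(p_0)\phi_0)\ge\gamma$, and define $T^{\rm nat}(\rho)$ as in (2).

**Theorem 2** (A single exponent for natural policy gradient)**.** *For every nonempty compact convex $\mathcal U$ and all $\rho\ge2$,*
$$T^{\rm nat}(\rho)=T_\infty-\Theta(\rho^{-1/2}).$$

Appendix B.2 gives the proof. Since $\kappa>0$, ordinary policy gradient has a polynomially larger shortfall whether or not the instance is regular.

## 6 Preference Information for Selecting a Control

In the scalar model one control serves every feasible preference. Here different preferences can require movement toward different outputs, so labels must also select the trajectory. Anonymous (2026) leaves the joint complexity open. Theorem 1 gives its order in the margin and the confidence level for softmax policy gradient with sufficiently fast adaptation.

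Let $\mathcal U\subset\mathbf 1^\perp$ contain the true reward $r_\star$ in its interior relative to $\mathbf 1^\perp$. Queries are edges of a connected graph on the outputs, and edge $(i,j)$ returns an independent Bernoulli label with log odds $r_i-r_j$. Define
$$T_\star=\Big(\max_i r_{\star,i}-r_\star^\top p_0\Big)\Big/\gamma,\qquad d_T=T_\star-T.$$
A procedure queries adaptively and then either abstains or returns an admissible trajectory on $[0,T]$. It is *reliable* if two conditions hold. Under every $r\in\mathcal U$, it returns a trajectory violating $r^\top\dot p\ge\gamma$ with probability at most $\alpha$. Under $r_\star$, it abstains with probability at most $\alpha$.

**Corollary 3** (Label complexity with control selection)**.** *If $0<d_T\le c$, $\rho\ge Cd_T^{-3}$ and $0<\alpha\le1/4$, the least expected number of labels used by a reliable procedure under $r_\star$ is $\Theta(d_T^{-2}\log(1/\alpha))$. The constants may also depend on $r_\star$ and the graph.*

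The proof is in Appendix B.3.

## 7 Discussion and Conclusion

Under softmax policy gradient, finite adaptation always shortens certified guidance. The static game fixes the limiting horizon. On regular instances, the number of best outputs and the number that an optimal policy must retain fix the order of the shortfall.

The analysis covers tabular policies, exact gradients, and a constant progress requirement. It identifies $T_\infty$ exactly and the shortfall up to instance-dependent constants, but gives no closed form at a fixed $\rho$. For irregular instances, which form a null set in the sense of Proposition 1, the bounds in (8) do not match. Their exact order and the extension to shared policy features remain open.

## A Proof of the Sharp Support Horizon

Sections A.1–A.4 prove the separation and the lower bound on the shortfall. Sections A.5 and A.6 construct the matching trajectories.

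### A.1 Remaining gain and strict separation

Let $N=\{1,\dots,n\}\setminus S$. For $j\in N$ put $g_j=\max_i r_i^\circ-r_j^\circ>0$, and let $R=\sum_{j\in N}g_jp_j$. Fix an admissible trajectory certified on $[0,T]$, and write $\epsilon=T_\infty-T$ and $\tau=T_\infty-t$. Since $R(0)=G$, $\dot R\le-\gamma$ and $R(T)>0$,
$$\gamma(\tau-\epsilon)<R\le\gamma\tau\qquad\text{on }[0,T]. \tag{12}$$
In particular $T<T_\infty$, so $\|\phi\|\le\|\phi_0\|+\rho T_\infty$. For fixed $\rho$ the logits are therefore bounded uniformly over certified trajectories, and $\gamma\epsilon\ge R(T)$ is bounded away from zero. Hence $T(\rho)<T_\infty$.

At any interior $p$, the matrix $F(p)^2$ is invertible on $\mathbf 1^\perp$. Some reward thus produces twice the initial velocity and certifies $2\gamma$. This proves (a). Since $T(\rho)$ is nondecreasing, it remains to prove (b) and (c) for large $\rho$.

For the lower bound we use the variables
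$$y_i=e^{-\theta_i},\qquad \mu=\Big(\sum_i y_i^{-1}\Big)^{-1},\qquad \bar\phi=p^\top\phi,\qquad a_i=\phi_i-\bar\phi.$$
They satisfy
$$p_i=\mu/y_i,\qquad \dot\theta_i=p_ia_i,\qquad \dot y_i=-\mu a_i,\qquad \prod_i y_i=1. \tag{13}$$

### A.2 A speed limit for the logits

The reward can grow to order $\rho$, so it could in principle reorder the outputs very quickly. The first lemma shows that this would disturb $R$.

**Lemma 1.** *There are $\eta,C>0$ with the following property. Let $\phi$ be $\rho$-Lipschitz, let $R(t_0)\le\eta$, and suppose $R/R(t_0)\in[\frac12,1]$ on $[t_0,t_0+\frac12\rho^{-1/2}]$. Then $\|\dot\theta(t_0)\|\le C\sqrt\rho$.*

*Proof.* Otherwise there is a sequence of such windows with $R(t_0)\to0$ and $W/\sqrt\rho\to\infty$, where $W=\|\dot\theta(t_0)\|$. Set
$$\pi=p(t_0),\qquad w=\dot\theta(t_0)/W,\qquad q_j=g_j\pi_j/R(t_0)\quad(j\in N).$$
Pass to a subsequence on which these vectors converge. In the limit, $\pi$ and $q$ are probability vectors, $\pi$ vanishes on $N$, $\|w\|=1$, and $\mathbf 1^\top w=0$.

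On each window let $z_i=y_i/y_i(t_0)$ and $\hat\mu=\mu/\mu(t_0)$. Then
$$\hat\mu^{-1}=\sum_i\pi_i/z_i,\qquad R/R(t_0)=\hat\mu\sum_{j\in N}q_j/z_j.$$
Define $\xi=W\int_{t_0}^t\hat\mu$ and $\lambda=\int_{t_0}^t\hat\mu\,(\bar\phi-\bar\phi(t_0))$. Integrating $\dot z_i=-\hat\mu\pi_ia_i$ and using $|\phi_i-\phi_i(t_0)|\le\sqrt\rho$ gives
$$|z_i-(1-\xi w_i+\lambda\pi_i)|\le\xi\sqrt\rho/W.$$

Fix $K>0$. Far along the sequence, $z_i\le K+2$ for as long as $\xi+|\lambda|\le K$. Since $\prod_i z_i=1$, every $z_i$ and hence $\hat\mu$ is then at least $(K+2)^{1-n}$. As $W/\sqrt\rho\to\infty$, the sum $\xi+|\lambda|$ must reach $K$ inside the window.

Take a subsequential limit at the first such time. With $\pi,w,q$ now denoting their limits, we obtain for every $K$ values $\xi\ge0$ and $\lambda$ with $\xi+|\lambda|=K$ and
$$z=\mathbf 1-\xi w+\lambda\pi>0,\qquad\prod_i z_i=1,\qquad \frac12\sum_i\frac{\pi_i}{z_i}\le\sum_{j\in N}\frac{q_j}{z_j}\le\sum_i\frac{\pi_i}{z_i}. \tag{14}$$
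The arithmetic-geometric mean inequality gives $\lambda=\sum_i z_i-n\ge0$.

Let $K\to\infty$. If $\xi$ stayed bounded along a subsequence, then $\sum_i\pi_i/z_i\to0$ while $\sum_jq_j/z_j\ge1/(1+\xi)$, contradicting (14). Thus $\xi\to\infty$.

Positivity now forces $w_i\le0$, and so $z_i\ge1$, whenever $\pi_i=0$. This includes all of $N$, so (14) gives $z_i\ge\pi_i/2$ for the other coordinates. All coordinates of $z$ are therefore bounded below uniformly in $K$, and their product bounds them above. Then $\lambda$ and $\xi w=\mathbf 1+\lambda\pi-z$ are bounded, a contradiction. □

### A.3 Outputs with small probability cannot be lowered

Let $\Lambda=1$ if $k=m$, and $\Lambda=\log\rho$ otherwise. Define
$$\tau_{\rm end}=2\epsilon+\rho^{-1/2},\qquad\tau_a=(\Lambda/\rho)^{1/3},\qquad\tau_0=\frac{\tau_a}{2\sqrt\Lambda}.$$
Then $\rho\tau_0^2=1/(4\tau_a)$ and $\rho\tau_0^3\le1$. We will prove
$$\rho\tau_{\rm end}^2\ge c\,\tau_a^{-\kappa}. \tag{15}$$
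The right side diverges, so (15) implies $\epsilon\ge c\rho^{-1/2}\tau_a^{-\kappa/2}=c\,\varepsilon_{k,m}(\rho)$, as required.

If $\tau_{\rm end}\ge\tau_0$, then (15) is immediate. Assume otherwise, and restrict attention to $\tau\in[\tau_{\rm end},3\tau_a]$. Write $f[\tau]$ for the value of $f$ at time $T_\infty-\tau$. Dots still denote derivatives in $t$. For large $\rho$, three facts hold on this range.

First, (12) gives $R\asymp\tau$. With $Y=\min_{j\in N}y_j$, this reads
$$\mu\asymp\tau Y. \tag{16}$$

Second, at least $m$ outputs in $S$ have probability at least $c$. Indeed, $L(p-p_0)\ge G-\gamma\tau$, so $p$ approaches the compact set of optimal policies uniformly as $\tau\to0$. On that set the $m$th largest coordinate in $S$ is continuous and positive.

Third, by (12), $R$ stays above $\gamma\tau/2$ during the next $\frac12\rho^{-1/2}$ time units, and this window lies in $[0,T]$. Lemma 1 therefore gives $\|\dot\theta\|\le C\sqrt\rho$.

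**Lemma 2.** *On $[\tau_{\rm end},\tau]$, the oscillations of $\bar\phi$ and of each $a_i$ are at most $C\rho\tau$. Moreover, let $s_1,s_2,s_3$ lie in this interval in increasing or decreasing order, with $s_1\ne s_2$. Let $\sigma_1,\sigma_2\ge0$ be the integrals of $\mu$ between $s_1,s_2$ and between $s_2,s_3$. Then*
$$y_i[s_3]\le(1+\sigma_2/\sigma_1)\,y_i[s_2]+C\rho\tau\sigma_2. \tag{17}$$

*Proof.* At each time some $p_i\ge1/n$, and for that output $|a_i|\le C\sqrt\rho\le C\rho\tau$. Each $\phi_i$ oscillates by at most $\rho\tau$. The range of $\bar\phi$ is therefore covered by $n$ intervals of length $C\rho\tau$. This range is connected, which proves the first claim.

Use the clock $\int\mu\,dt$, oriented from $s_1$ to $s_3$. In this clock $y_i$ has slope $\pm a_i$. Its mean slope on the first segment is at most $y_i[s_2]/\sigma_1$, because $y_i[s_1]>0$. Its slope on the second segment exceeds that mean by at most $C\rho\tau$. □

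**Lemma 3.** *If $\tau_{\rm end}\le\tau'\le\tau\le2\tau_0$, then $\mu[\tau']\le C(\tau'/\tau)\mu[\tau]$.*

*Proof.* In the forward clock $\sigma=\int\mu\,dt$, the function $y_j-\int(\bar\phi+\rho t)\,d\sigma$ has the nonincreasing derivative $-\phi_j-\rho t$. It is concave, and so is its minimum over $j\in N$. Let $D$ be the right derivative of $Y$ in $\sigma$. Then $D-\bar\phi-\rho t$ is nonincreasing. By Lemma 2, any earlier value of $D$ is at least any later value minus $C_1\rho\tau_a$.

Suppose $D=K\rho\tau_a$ at some $\tau\le\tau_a$, with $K\ge2C_1$. Then $D\ge K\rho\tau_a/2$ on $[\tau_a,3\tau_a]$, so $Y$ increases with time there. Since $\frac{d}{dt}\log Y=D\mu/Y$ almost everywhere, (16) gives
$$\log\frac{Y[2\tau_a]}{Y[3\tau_a]}\ge cK\rho\tau_a^3=cK\Lambda. \tag{18}$$
We claim that the left side is at most $C\Lambda$.

If $k>m$, use $\mu\le1$ and $|a_i|\le C\rho$ in (13). These give $y_i\le C\rho$ on $[0,T]$. The product constraint then gives $|\log y_i|\le C\log\rho$, which proves the claim.

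If $k=m$, apply (17) at $(\tau_a,2\tau_a,3\tau_a)$. By (16) and the monotonicity of $Y$, we have $\sigma_1\ge c\tau_a^2Y[2\tau_a]$ and $\sigma_2\le C\tau_a^2Y[2\tau_a]$. Since $\rho\tau_a^3=1$, it follows that $y_j[3\tau_a]\le Cy_j[2\tau_a]$ for all $j\in N$. Hence
$$\prod_{i\in S}y_i[2\tau_a]\le C\prod_{i\in S}y_i[3\tau_a].$$
All $k=m$ outputs in $S$ have probability at least $c$, so $y_i\asymp\tau_aY$ for each of them. The claim follows.

Thus $K\le C$, and $D\le C\rho\tau_a$ for all $\tau\le\tau_a$. Consequently $\frac d{dt}\log Y\le C\rho\tau_a\tau$. Over any part of the range $\tau\le2\tau_0$, the increase of $\log Y$ is at most $C\rho\tau_a\tau_0^2\le C$. Now apply (16). □

**Lemma 4.** *Let $\tau_{\rm end}\le\tau'\le\tau\le\tau_0$. If $i\in N$ or $p_i[\tau]\le1/(\rho\tau^2)$, then $y_i[\tau']\le Cy_i[\tau]$.*

*Proof.* Apply (17) at $(2\tau,\tau,\tau')$. Lemma 3 gives $\sigma_1\ge c\tau\mu[\tau]$ and $\sigma_2\le C\tau\mu[\tau]$. Therefore
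$$y_i[\tau']\le C\big(1+\rho\tau^2p_i[\tau]\big)y_i[\tau].$$
For $i\in N$, we have $\rho\tau^2p_i[\tau]\le C\rho\tau_0^3\le C$. □

### A.4 Counting the responsive outputs

Choose $B\subseteq S$ of size $m$ with $p_i[\tau_{\rm end}]\ge c$ on $B$. Call $i\in S\setminus B$ *responsive* at $\tau$ if $p_i[\tau]\ge1/(\rho\tau^2)$. List the outputs that are responsive somewhere in $[\tau_{\rm end},\tau_0]$ as $i_1,\dots,i_h$, in order of their last responsive times. Then $h\le k-m$. Denote the remaining times at those moments by $\tau_1,\dots,\tau_h$, so that
$$\tau_0\ge\tau_1\ge\dots\ge\tau_h\ge\tau_{h+1}:=\tau_{\rm end}.$$
Put $b_j=\log(\rho\tau_j^2)$. For $0\le j\le h$, define
$$I_j=B\cup\{i_{j+1},\dots,i_h\},\qquad k_j=|I_j|,\qquad\Sigma_j=\sum_{i\in I_j}\log\frac1{p_i[\tau_j]}\ge0.$$

If $\tau_j>\tau_{\rm end}$, continuity shows that every output outside $I_j$ satisfies the hypothesis of Lemma 4 at $\tau_j$. The product constraint gives
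$$\prod_{i\in I_j}y_i[\tau_{j+1}]\ge c\prod_{i\in I_j}y_i[\tau_j].$$
This is trivial if $\tau_j=\tau_{\rm end}$. Substituting $y_i=\mu/p_i$ and using Lemma 3,
$$\sum_{i\in I_j}\log\frac1{p_i[\tau_{j+1}]}\ge\Sigma_j+\frac{k_j}2(b_j-b_{j+1})-C. \tag{19}$$

Let $V_j=b_j+2\Sigma_j/k_j$. For $j<h$, the left side of (19) is at most $\Sigma_{j+1}+b_{j+1}$, so
$$(k_j+2)V_{j+1}\ge(k_j+2)b_{j+1}+2\Sigma_{j+1}\ge k_jV_j-C.$$
For $j=h$, the left side of (19) is at most $C$, so $b_{h+1}\ge V_h-C$. Since $V_0\ge b_0>0$, iteration and (11) give
$$b_{h+1}\ge b_0\prod_{l=m+1}^{m+h}\frac l{l+2}-C\ge\kappa b_0-C.$$
This is (15), and the lower bound in (8) follows. □

### A.5 A straight certified path

It suffices to construct trajectories of speed $C\rho$, since replacing $\rho$ by $\rho/C$ changes only the constants.

Let $u_0=F(p_0)^2\phi_0$. Take any interior policy path with Lipschitz derivative, $p(0)=p_0$ and $\dot p(0)=u_0$. Let $\theta$ be its centered logits, and set
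$$\phi_i=\dot\theta_i/p_i+p_0^\top\phi_0. \tag{20}$$
This reward satisfies (1) because $\mathbf 1^\top\dot\theta=0$. It starts at $\phi_0$ because $F(p_0)$ is injective on $\mathbf 1^\perp$, which forces $\dot\theta(0)=F(p_0)\phi_0$. If every $\log p_l$ has first derivative $O(\omega)$ and second derivative $O(\omega^2)$, then
$$|\dot\phi_i|\le C\omega^2/p_i. \tag{21}$$

Fix an optimal policy $v$, and define
$$\tilde p=p_0+\frac{u_0}{2\rho},\qquad \tilde T=\frac{L(v-\tilde p)}\gamma=T_\infty+O(1/\rho),\qquad u=\frac{v-\tilde p}{\tilde T}.$$
Then $L(u)=\gamma$. Change the velocity linearly from $u_0$ to $u$ during $[0,1/\rho]$. Concavity of $L$ preserves the certificate, and $\|\dot\phi\|\le C\rho$ during this phase.

For the constructions, redefine $\tau=\tilde T+1/(2\rho)-t$, a shift of order $1/\rho$. Continuing with velocity $u$ gives
$$p=v-\tau u\ge(\tau/\tilde T)\tilde p.$$
Hence (21) applies with $\omega=1/\tau$ and gives $\|\dot\phi\|\le C\tau^{-3}$. Stopping at $\tau=\rho^{-1/3}$ proves the upper bound in (8), and also (c) when $k=m$.

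The constants in this construction are uniform over nonempty compact convex subsets of $\mathcal U$. Such subsets share a bound on $\|r\|$, and the initial certificate gives a common positive lower bound on their values of $T_\infty$.

### A.6 A matching path when there are spare outputs

Suppose the instance is regular and $h=k-m\ge1$. Take $v$, $B$ and $\beta_i$ from (5), and label $S\setminus B$ as $\{1,\dots,h\}$. With $u$ as above, define
$$P(\tau,x)=v-\tau u+\sum_{i=1}^h(x_i+\tau u_i)\beta_i.$$
Its coordinates sum to one. They equal $x_i$ for $i\le h$ and $c_j\tau$ for $j\in N$, where $c_j\asymp1$. Those in $B$ are bounded below when $\tau$ and $x$ are small. By (5), every path $p=P(\tau,x(\tau))$ has $L(\dot p)=\gamma$. We only need to choose $x$ so that (20) has speed $O(\rho)$.

**Time scales.** In this subsection, set
$$\Lambda=\frac{\log\rho}{8n},\qquad\tau_a=(\Lambda/\rho)^{1/3},\qquad\tau_0=\tau_a/\sqrt\Lambda.$$
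For $0\le j<h$, let $k_j=k-j$ and define $\tau_{j+1}$ by $\rho\tau_{j+1}^2=(\rho\tau_j^2)^{k_j/(k_j+2)}$. Then
$$(\tau_{j+1}/\tau_j)^{k_j}=\frac1{\rho\tau_{j+1}^2},\qquad \rho\tau_h^2=\tau_a^{-\kappa}. \tag{22}$$
Thus $\tau_h\asymp\varepsilon_{k,m}(\rho)$, and it suffices to reach $\tau=\tau_h$.

**The path.** Let $\zeta=\log(1/\tau)$. Define continuous piecewise linear functions $A^0,X_1^0,\dots,X_h^0$ of $\zeta$ that vanish at $\tau=\tau_0$ and have the following slopes. The last piece is extended beyond $\tau_h$.

| Range | Slope of $A^0$ | Slope of $X_i^0$ |
|---|---|---|
| $\tau>\tau_a$ | $(n-k)/n$ | $0$ |
| $\tau_a>\tau>\tau_0$ | $1$ | $-k$ if $i=h$; otherwise $0$ |
| $\tau_j>\tau>\tau_{j+1}$ | $1$ | $-1$ if $i\le j$; $-k_j$ if $i=j+1$; otherwise $0$ |

Convolve them in $\zeta$ with a fixed smooth probability density supported in $[-1,1]$, and call the results $A^1,X_i^1$. Values change by $O(1)$, and the first two derivatives in $\zeta$ are bounded.

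Fix a smooth nondecreasing $\chi$ with $\chi(s)=s^2$ on $[0,1]$ and $\chi(s)=2$ for $s\ge2$. Set
$$H=\Lambda\chi(\tau/\tau_a),\qquad A=A^1+H,\qquad X_h=X_h^1-nH,\qquad X_i=X_i^1\quad(i<h).$$
Note that $H=(\tau/\tau_0)^2$ for $\tau\le\tau_a$. By the table,
$$nA+\sum_iX_i-(n-k)\zeta\quad\text{is constant}. \tag{23}$$
Every $X_i$ is bounded above by a constant. The only case needing a check is $i=h$ and $\tau\ge\tau_0$. There $X_h\le k\log s-ns^2+C$, with $s=\min(\tau,\tau_a)/\tau_0$.

For small constants $\eta,\bar\tau>0$ and $\tau\le\bar\tau$, define $x$ by
$$x_i=\eta e^{X_i}\quad(i<h),\qquad x_h\prod_{l\in B}P_l(\tau,x)=\eta e^{X_h}. \tag{24}$$
Since $\prod_{l\in B}v_l>0$, the implicit function theorem gives $x_h$ as a smooth function of $(\tau,\eta e^{X_1},\dots,\eta e^{X_h})$ near the origin. Its derivative bounds are uniform in large $\rho$, because $u$ converges as $\rho\to\infty$. Each $\log P_l$ with $l\in B$ is a smooth function of the same arguments, and
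$$\log x_h=\log\eta+X_h-\sum_{l\in B}\log P_l.$$
Hence $p_i\asymp e^{X_i}$ for $i\le h$. Moreover, (21) applies with $\omega=\Lambda/\tau$ for $\tau\ge\tau_0$ and with $\omega=1/\tau$ for $\tau\le\tau_0$.

By (23) and (24), $\prod_ip_i$ is a constant multiple of $e^{-nA}$. The centered logits therefore satisfy
$$\theta_i=\log p_i+A+\text{constant}. \tag{25}$$

Follow the path of Section A.5 until $\tau=\bar\tau$. On $[\bar\tau/2,\bar\tau]$, use a fixed smooth cutoff to interpolate each $\log x_i$ from its value on that path to its value in (24). During this transition all probabilities are at least $ce^{-2n\Lambda}=c\rho^{-1/4}$, and $\omega=\Lambda$ is valid. By (21), the reward speed is $O(\rho)$ there.

**Reward speed after the transition.** There are four cases.

1. *Outputs $j\in N$.* Here $p_j=c_j\tau$ and $\theta_j=(A^1-\zeta)+H+\text{constant}$. The first term is constant for $\tau\le\tau_a/e$, and before then it contributes $O(\tau^{-3})=O(\rho)$ to $\dot\phi_j$. For the second term, with $s=\tau/\tau_a$,
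$$\frac{\dot H}{\tau}=-\frac{\Lambda}{\tau_a^2}\,\frac{\chi'(s)}s.$$
This is constant for $\tau\le\tau_a$, and its time derivative is $O(\Lambda/\tau_a^3)=O(\rho)$ elsewhere.

2. *Outputs in $S$, for $\tau\ge\tau_0$.* Their probabilities are at least $c\rho^{-1/4}$. By (21), the speed is at most $C\rho^{1/4}\Lambda^2/\tau_0^2=C\rho^{11/12}\Lambda^{7/3}=O(\rho)$.

3. *Outputs in $B$ for $\tau\le\tau_0$, and outputs $i\le h$ for $\tau_i/e\le\tau\le\tau_0$.* In the first group, $p_i\ge c\ge c/(\rho\tau^2)$. In the second, (22) and $H\le1$ give $p_i\ge c/(\rho\tau_i^2)\ge c'/(\rho\tau^2)$. Now (21) with $\omega=1/\tau$ gives speed $O(\rho)$.

4. *Outputs $i<h$, for $\tau\le\tau_i/e$.* Here $p_i$ is a constant multiple of $\tau$, and $\theta_i-H$ is constant by (25). Since $\dot H/\tau$ is constant, $\dot\phi_i=0$.

These cases cover every output until $\tau=\tau_h$. This proves (c) and completes the proof of Theorem 1. □

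## B Proofs of the Supporting Results

### B.1 Regularity is generic

We use a dimension count based on the parametrization of Minty (1962), in the spirit of Drusvyatskiy & Lewis (2011).

Let $d=\dim\mathcal W$, let $\Pi$ be the orthogonal projection onto $\mathcal W$, and put $\psi_i=\Pi e_i$. Then $r_i=r^\top\psi_i$ for $r\in\mathcal W$. Take an irregular instance and an optimal policy $v$ with support $B$ of size $m$. Let $f$ be the dimension of the affine hull of $\{\psi_i:i\in S\}$.

The affine hull of $\{\psi_i:i\in B\}$ has dimension at most $f-1$. Otherwise each $\psi_i$ with $i\in S$ would be an affine combination over $B$, which gives (5). The rewards in $\mathcal W$ that are constant on $S$ form a space of dimension $d-f$. Hence $(\Pi v,r^\circ)$ lies in one of finitely many fixed affine spaces of dimension at most $d-1$.

The point $r^\circ-w$ minimizes the inner product with $\Pi(v-p_0)$ over $\mathcal U_0$. It therefore equals $Q(z)$, where $Q$ is the nearest-point projection onto $\mathcal U_0$ and $z=r^\circ-w-\Pi(v-p_0)\in\mathcal W$. Thus
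$$(w,\Pi p_0)=\big(r^\circ-Q(z),\ \Pi v+z-Q(z)\big).$$
This pair lies in a finite union of Lipschitz images of affine spaces of dimension at most $2d-1$. That union is null in $\mathcal W^2$. Since $\Pi$ maps the affine hull of $\Delta_n$ onto $\mathcal W$, the exceptional pairs $(w,p_0)$ also form a null set. □

### B.2 Natural policy gradient

Inequality (12) and the strict separation in Section A.1 hold unchanged, so we may take $\rho$ large.

For the upper bound on the shortfall, use the path of Section A.5 with $u_0=F(p_0)\phi_0$ and $\phi_i=\frac d{dt}\log p_i+p_0^\top\phi_0$. Its reward speed is $O(\rho)$ initially and $O(\tau^{-2})$ afterwards. Stop at $\tau=\rho^{-1/2}$.

For the lower bound, suppose $2\epsilon<\rho^{-1/2}$. On $2\epsilon\le\tau\le\rho^{-1/2}$, each logit is within $1$ of an affine function, because $\|\ddot\theta\|\le\rho$. By (12),
$$\log\tau=\max_{j\in N}\theta_j-\max_i\theta_i+O(1).$$
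Hence $\log\tau$ is within $C$ of a function with at most $2n$ affine pieces. On a piece $[s,s']$, comparing the midpoint with the endpoints gives
$$\log\frac{s+s'}{2\sqrt{ss'}}\le2C,$$
so $s'/s$ is bounded. Multiplying over the pieces shows that $\rho^{-1/2}/\epsilon$ is bounded. □

### B.3 Label complexity

For the lower bound, let $r'=(1-2d_T/T_\star)r_\star$, which lies in $\mathcal U$ for small $d_T$. Its total available gain is $\gamma(T_\star-2d_T)<\gamma T$, so every trajectory fails under $r'$. A reliable procedure thus returns a trajectory with probability at least $1-\alpha$ under $r_\star$ and at most $\alpha$ under $r'$.

For an almost surely finite adaptive experiment, the expected sum of the label divergences is at least the binary divergence between the two probabilities of any event determined at stopping (Kaufmann et al., 2016, Lemma 1). Each label contributes at most one eighth of the squared difference in log odds, which is $O(d_T^2)$. The expected number of labels is therefore at least
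$$c\,d_T^{-2}\operatorname{kl}(1-\alpha,\alpha)\ge c'd_T^{-2}\log(1/\alpha).$$

For the upper bound, query each edge of a spanning tree $\lceil Cd_T^{-2}\log(1/\alpha)\rceil$ times. The log odds are bounded on $\mathcal U$. Hoeffding's inequality and summation along the tree give an estimate $\hat r$ such that
$$\mathcal U'=\{r\in\mathcal U:\|r-\hat r\|_\infty\le\gamma d_T/8\}$$
contains the reward generating the labels with probability at least $1-\alpha$.

If $\mathcal U'$ is nonempty and some admissible trajectory is certified for it on $[0,T]$, return such a trajectory. Otherwise abstain. A returned trajectory can fail only when coverage fails.

If $r_\star\in\mathcal U'$, every $r\in\mathcal U'$ is within $\gamma d_T/4$ of $r_\star$ in the maximum norm. Evaluating (3) at a best output of $r_\star$ shows that the limiting horizon for $\mathcal U'$ is at least $T+d_T/2$. By the uniform bound in Section A.5, its support horizon is at least $T+d_T/2-C\rho^{-1/3}$. This exceeds $T$ under the assumed speed, so the procedure returns a trajectory. □
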